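# LARGE SAMPLE VALIDITY OF BAYESIAN UPPER BOUNDS FOR RARE OVERFLOWS IN MONOTONE QUEUEING SYSTEMS

Claude

*Autonomous unpublished manuscript*

A queueing system is driven by independent inputs of a fixed number of types. Each type has a known worst value and an unknown law, which receives a Dirichlet process prior and is sampled $n$ times. We consider overflow events that are increasing in the inputs and rare at an exponential rate $\gamma$ per input inspected. Suppose that $\gamma\sqrt n/(\log n)^2\to\infty$, and that the priors put diverging weight on the worst values and bounded weight elsewhere. We prove that upper credible bounds for the overflow probability are then asymptotically valid confidence bounds, uniformly over all input laws and all such events, however small their probability. The threshold $(\log n)^2/\sqrt n$ is sharp: below it, for priors of mass $O(\sqrt n)$, the coverage can tend to zero. Lower credible bounds can fail even for fixed $\gamma$. Applications are given to the Geo/$G$/1 queue with bounded batches, to long series of queues and to multiplexers.

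*AMS subject classifications.* Primary 62G15, 62G20; secondary 60K25.

*Key words and phrases.* Queues, Dirichlet process, credible bounds, rare events, input uncertainty, teletraffic.

**1. Introduction and preliminaries.** An operator who sizes a buffer from traffic measurements needs an upper bound on the overflow probability that can be trusted at a stated level. Conti (1999) approached this problem for the Geo/$G$/1 model of an ATM node, with a Dirichlet process prior on the batch size. He proved a Bernstein–von Mises theorem for the generating function of the waiting time, and consistency for an approximation to the overflow probability at a fixed buffer size.

His example shows how far the practical question lies from results of this kind. The model, fitted to 34,071 batches, gives a buffer of 100 cells an overflow probability of about $3\times10^{-8}$. Moreover, the measurements are interarrival times of one source, while the system of interest multiplexes forty sources. One would like a guarantee that does not deteriorate as the probability decreases, and that does not depend on a formula for the system. We give one under the following hypotheses.

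1. There are $d$ types of input. Type $r$ takes values in a closed set $\mathcal X_r\subset\mathbb R$ with a largest element $x_r^*$, its *worst value*. Interarrival times enter with a minus sign.
2. The system is driven by independent inputs $Y_1,Y_2,\dots$. The input $Y_i$ has a known type $r(i)$ and law $P_{r(i)}$. We write $P=(P_1,\dots,P_d)$.
3. Overflow is an *increasing* event $A$: raising some inputs never removes it.
4. Overflow can be recognized by inspection. That is, a rule looks at distinct inputs $Y_{I_1},Y_{I_2},\dots$, choosing each label $I_t$ measurably from the values already seen, and $A=\{\tau<\infty\}$ for a stopping time $\tau\ge1$ of this sequence.

Let $G(P)$ be the probability of $A$. Let $P_0$ be the true value of $P$, let $\mathbb E_0$ be the corresponding expectation, and put $G_0=G(P_0)$. The data $\mathbf X_n$ consist of $d$ independent samples $X_{r1},\dots,X_{rn}$ from the laws $P_{0r}$.

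DEFINITION. The event $A$ is *$\gamma$-rare* under $P_0$ if, for some inspection rule,

$$\mathbb E_0\big[e^{\gamma\tau};\ \tau<\infty\big]\le1. \tag{1.1}$$

For instance, an event that depends on $m$ inputs and has probability at most $e^{-\gamma m}$ is $\gamma$-rare. In the queues of Sections 6 and 7, (1.1) holds with a $\gamma$ that does not depend on the buffer size. The rule and $\gamma$ serve only in the analysis; the statistician need not know them.

Nonparametric inference for single queues was developed by Gaver and Jacobs (1988), Pitts (1994) and Conti (1999). For general simulation models the subject is known as input uncertainty; see Barton and Schruben (2001) and Lam and Qian (2022). The guarantees in this literature typically concern a fixed performance measure and rest on its differentiability. Huang, Lam and Liu (2024) ask whether resampling intervals remain valid for rare events, and examine the question numerically for sums of i.i.d. variables.

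The closest distribution-free result concerns linear functionals. Gaffke (2005) conjectured, and Vlassis and Thomas (2026) proved, that the Dirichlet posterior with unit prior weight on the worst value gives valid confidence bounds for a mean at every sample size. Their theorem is not used below.

The present paper differs from this work in three respects.

1. One inequality (Theorem 1) bounds the error of upper credible bounds for every system satisfying hypotheses 1–4 and (1.1). It involves no moments and no derivatives, and the system enters only through $d$ and $\gamma$.
2. The bounds are not merely conservative. For a fixed prior charging the worst values, their coverage tends to the nominal level in prior probability, on the laws under which the events are rare at a fixed rate (Theorem 2). When $P_0$ charges the worst values and $\gamma$ is fixed, they exceed $\log G_0$ by a relative amount of order at most $n^{-1/2}$ (Theorem 3).
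3. The rarity needed for a uniform guarantee is identified: the critical order of $\gamma$ is $(\log n)^2/\sqrt n$ (Theorem 4).

The guarantee has to be one-sided. Credible sets for nondifferentiable parameters need not be confidence sets [Kitagawa, Montiel Olea, Payne and Velez (2020)], and $\log G$ develops corners when two routes to overflow compete. The point of this paper is that, for rare increasing events, all such corners are convex.

Several ingredients are known. The effect of convexity on one-sided inference appears in Efron and Tibshirani (1998) and Fang and Santos (2019). Lemma 2 rests on the change of measure used for large deviation lower bounds. The inequality in Lemma 1 is a differential form of the IFRA closure inequality [Block and Savits (1976)]. Lemma 3 was suggested by the theory of concave majorants of empirical distribution functions [Groeneboom and Pyke (1983)], and Theorem 2 uses the martingale argument of Doob (1949).

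Proofs are in the Appendix. The letters $C$ and $c$ denote positive constants that depend at most on $d$.

**2. Prior assignments.** The laws $P_r$ are given independent Dirichlet process priors with finite parameter measures $\beta_r$ on $\mathcal X_r$, which may depend on $n$. Put

$$a_r=\beta_r\{x_r^*\},\qquad b_r=\beta_r(\mathcal X_r)-a_r,\qquad b=\max_r b_r,\qquad \beta=\max_r(a_r+b_r).$$

By Ferguson (1973), the $P_r$ are independent under the posterior $\Pi(\cdot\mid\mathbf X_n)$. With the index $r$ omitted, each can be represented as

$$\frac{\sum_{i=1}^nE_i\delta_{X_i}+\Gamma_a\delta_{x^*}+\Gamma_bP^\bullet}{E_++\Gamma_a+\Gamma_b},\qquad E_+=\sum_{i=1}^nE_i. \tag{2.1}$$

Here the $E_i$ are standard exponential, $\Gamma_a$ and $\Gamma_b$ are gamma with shapes $a_r$ and $b_r$, and $P^\bullet$ is a random probability measure. These are independent of each other and of the data.

For $0<\alpha<1$, the upper credible bound of level $1-\alpha$ is

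$$\overline G_\alpha=\inf\{g:\ \Pi(G(P)\le g\mid\mathbf X_n)\ge1-\alpha\}.$$

If $\pi_n=\Pi(G(P)>G_0\mid\mathbf X_n)$, then

$$G_0\ge\overline G_\alpha\quad\text{if and only if}\quad\pi_n\le\alpha. \tag{2.2}$$

When $G_0=0$ the bound cannot be exceeded, so we assume throughout that $G_0>0$. The symbol $\Pr$ refers to sampling from $P_0$, jointly with a posterior draw when one is involved.

**3. Exact results for the overflow probability.** This section gives a lower bound for $G(P)/G_0$ which takes the place of a Taylor expansion. Let

$$\xi_r(u)=\sup\{x:\ P_{0r}[x,\infty)\ge u\},\qquad 0<u<1.$$

Under $P_0$ we may write $Y_i=\xi_{r(i)}(V_i)$, with independent uniform $V_i$. Small values of $V_i$ are the harmful ones. Integrals without limits are over $(0,1)$.

LEMMA 1. *Suppose that $m=\mathbb E_0[\tau\mid A]$ is finite. There are nonincreasing right-continuous functions $q_r\ge0$, with $\sum_r\int q_r=1$, such that*

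$$\mathbb E_0\Big[\sum_{t\le\tau}g_{r(I_t)}(V_{I_t})\,\Big|\,A\Big]=m\sum_r\int q_rg_r \tag{3.1}$$

*for all measurable $g_r$ bounded below. Furthermore,*

$$\Delta:=\sum_r\int q_r(u)\Big(\log\frac1u-1\Big)du\ \ge\ \frac1m\log\frac1{G_0}. \tag{3.2}$$

*If $A$ is $\gamma$-rare, then $m$ is finite and $\Delta\ge\gamma$.*

The functions $q_r$ describe the inspected inputs given that overflow occurs. By (3.2), a rare increasing event must distort their marginal laws.

LEMMA 2. *Suppose that $m<\infty$. Let the measurable functions $f_r$ be positive, bounded away from zero, and such that*

$$\int_0^uf_r\le P_r[\xi_r(u),\infty),\qquad 0<u<1,\quad 1\le r\le d. \tag{3.3}$$

*Then*

$$\log\frac{G(P)}{G_0}\ \ge\ m\sum_r\int q_r\log f_r. \tag{3.4}$$

REMARK 1. By (2.2), only the sign of the left side of (3.4) matters for coverage. The factor $m$, which grows with the buffer, therefore plays no role. This is why the results below are uniform in $G_0$.

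**4. Posterior coverage results.** A posterior draw may be singular with respect to $P_0$, so the functions in (3.3) cannot be taken to be its densities. The next lemma supplies smooth substitutes at a negligible cost. Let the $U_i$ be independent and uniform, independent of the $E_i$, and put

$$Z(u)=\frac1n\sum_{i=1}^nE_i\big(I_{(U_i\le u)}-u\big),\qquad L=\log n.$$

LEMMA 3. *Let $0<\eta\le1/2$ and $t_1=2^{-\ell}$, with $\ell\ge3$ an integer, and suppose that $s=nt_1$ lies in $[\eta^{-6},2\eta^{-6})$. There is a random absolutely continuous function $\phi$ on $[0,1]$, with $\phi(0)=0$, having the following properties.*

(i) *$\phi\le Z$ on $[2t_1,1]$; $\phi'=0$ on $(1-t_1,1)$; and $\phi'(u)\ge\frac23s^{-1/2}(t_1/u)^{1/3}$ on $(0,t_1)$.*

(ii) *With probability at least $1-C\eta^2$, we have $\phi'\ge-1/4$ almost everywhere and $\phi(2t_1)\le t_1$.*

(iii) *Let $\bar q\ge0$ be nonrandom, nonincreasing and right-continuous, constant on $(0,t_1]$ and on $[1-t_1,1)$, with $\int\bar q\le2$. Put*

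$$\sigma^2=\operatorname{Var}\bar q(U_1),\qquad \Lambda=\frac1n\sum_iE_i\Big(\bar q(U_i)-\int\bar q\Big).$$

*Then $\int\bar q\,(\phi'-2\phi'^2)\ge\Lambda-R$ a.s., where $R\ge0$ and*

$$\mathbb ER\le C\Big(\frac{\eta\sigma}{\sqrt n}+\frac{L^2}{\eta^3n}\Big).$$

We can now state the main result. Let

$$n_*=\min_r\big(a_r+nP_{0r}\{x_r^*\}\big)$$

be the smallest expected weight, from prior and data together, of a worst value.

THEOREM 1. *Assume hypotheses 1–4, $n\ge3$ and $0<\gamma\le1$. Suppose that $A$ is $\gamma$-rare under $P_0$ or, more generally, that $m<\infty$ and $\Delta\ge\gamma$. Then, for every $\alpha\in(0,1)$,*

$$\Pr\big(G_0\ge\overline G_\alpha\big)\le\alpha+C\delta^{1/24},\qquad \delta=\frac{(\log n)^2+b}{\gamma\sqrt n}+\frac1{n_*}, \tag{4.1}$$

*where $C$ depends only on $d$.*

COROLLARY 1. *Let $d$ be fixed, $\min_ra_r\to\infty$, $b=O(1)$ and $\gamma_n\sqrt n/(\log n)^2\to\infty$. Then*

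$$\limsup_{n\to\infty}\ \sup_{P_0,\,A}\ \Pr\big(G_0>\overline G_\alpha\big)\le\alpha,$$

*where the supremum is over all laws $P_0$ and all events that satisfy hypotheses 1–4 and are $\gamma_n$-rare under $P_0$. For a fixed prior the same holds, with the supremum restricted to laws giving each worst value probability at least $p>0$.*

REMARK 2. The exponent in (4.1) has not been optimized and $C$ has not been evaluated. The inequality establishes uniformity; it is not meant as a numerical correction to $\alpha$.

REMARK 3. Monotonicity cannot be dropped. Let $P_0$ be uniform on $[0,1]$, let $b=0$, and let $A$ require that the first $n+2$ inputs be distinct and larger than $1/2$. This event is $(\log2)$-rare, and $\overline G_\alpha=0$. Some condition on $n_*$ is also needed. If $a_1=0$, $A=\{Y_1=x_1^*\}$ and $G_0=n^{-2}$, then $\overline G_\alpha=0$ with probability tending to 1.

Without a worst value, unobserved large inputs obstruct distribution-free upper bounds, as in Bahadur and Savage (1956). The credible bound still covers the system whose inputs are capped at any level that the data reach often.

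COROLLARY 2. *Allow the sets $\mathcal X_r$ to be unbounded above, and fix $H_r\in\mathcal X_r$. Let $P_0^H$ consist of the laws of $\min(X_{r1},H_r)$. If $A$ is $\gamma$-rare under $P_0^H$, with $\gamma\le1$, and $G(P_0^H)>0$, then* (4.1) *holds with $G(P_0^H)$, $\beta$ and $\min_rnP_{0r}[H_r,\infty)$ in place of $G_0$, $b$ and $n_*$.*

**5. Exactness and sharpness results.** The statistical purpose of a Bernstein–von Mises theorem is to show that credible sets have their nominal coverage. We obtain this conclusion, in prior probability, for an arbitrary sequence of monotone systems.

THEOREM 2. *Fix a prior $\Pi$ with all $a_r>0$. Let $A_n$ be events satisfying hypotheses 1–4, with probabilities $G_n(P)$. Let $\mathcal B$ be a Borel set of laws such that, for each $P\in\mathcal B$, there is $\gamma(P)>0$ for which every $A_n$ is $\gamma(P)$-rare under $P$ and has $G_n(P)>0$. Let $e_n(P)$ be the probability that $G_n(P)\ge\overline G_\alpha$ when the data come from $P$. Then, for every $\alpha\in(0,1)$,*

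$$\lim_{n\to\infty}\int_{\mathcal B}|e_n(P)-\alpha|\,\Pi(dP)=0.$$

Since $\alpha$ is arbitrary, the conclusion extends to the two-sided intervals $[\overline G_{1-\alpha/2},\overline G_{\alpha/2})$. The next result controls the size of the bound.

THEOREM 3. *Suppose that $P_{0r}\{x_r^*\}\ge p>0$ for every $r$. There is a random variable $\varepsilon_n\ge0$, not depending on $A$, with $\mathbb E\varepsilon_n\le C\alpha^{-1}(n^{-1/2}+\beta/n)$, such that*

$$\overline G_\alpha\le G_0^{\,1-\varepsilon_n/(p\gamma)}$$

*simultaneously for all $\gamma>0$ and all $\gamma$-rare events satisfying hypotheses 1–4.*

Thus prior weights with $a_r\to\infty$ and $a_r=O(\sqrt n)$ give the uniformity of Corollary 1 and keep the rate $n^{-1/2}$. We next show that the factor $(\log n)^2$ in Theorem 1 is necessary.

THEOREM 4. *Let $d=1$, let $\mathcal X_1$ be infinite and let $\beta=O(\sqrt n)$. If $\gamma_n>0$ and $\gamma_n\sqrt n/(\log n)^2\to0$, there are finitely supported laws $P_{0,n}$ with $P_{0,n}\{x_1^*\}\ge1/2$, and increasing events $A_n$ that depend on finitely many inputs and are $\gamma_n$-rare, such that*

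$$\lim_{n\to\infty}\Pr\big(G_0>\overline G_\alpha\big)=1\qquad\text{for every }\alpha\in(0,1).$$

REMARK 4. Theorem 1 has no counterpart for lower bounds. Take a fixed prior and two types of binary input, with success probabilities $\lambda_1,\lambda_2$ whose true values are $1/2$. Let $A$ occur when the first $k$ inputs of at least one type all equal 1. It is $(1/4)$-rare for $k\ge4$, and

$$\max_r\lambda_r^k\le G(P)\le2\max_r\lambda_r^k.$$

If $k/\sqrt n\to\infty$, the binomial Bernstein–von Mises theorem shows that $1-\pi_n$ converges in law to a product of two independent uniform variables. The 95% lower credible bound therefore exceeds $G_0$ with limiting probability $0.05(1+\log20)\approx0.20$. In particular, the convergence in Theorem 2 can fail at individual laws.

**6. Some applications to queues.** We now verify the hypotheses in three settings. In each, the equilibrium is constructed by looking backward in time, as in Loynes (1962). This defines $G(P)$ also for unstable posterior draws.

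Consider first the Geo/$G$/1 queue with batches of at most $M$ cells. Let $Y_t\in\{0,\dots,M\}$ be the number of cells that arrived $t$ slots ago, and let $\rho_0=\mathbb E_0Y_1$. The equilibrium waiting time exceeds $K$ on the event

$$A=\Big\{\sum_{i\le t}(Y_i-1)>K\ \text{ for some }t\ge1\Big\}.$$

The data are the counts in $n$ slots, and the prior is Dirichlet on $\{0,\dots,M\}$.

COROLLARY 3. *For this queue,* (4.1) *holds for every $K\ge0$ and every $P_0$ with $\rho_0<1$, with $\gamma=(1-\rho_0)/(2M)$.*

For fixed $M$ and the priors of Corollary 1, the guarantee is therefore uniform in the buffer size and extends into heavy traffic, as long as $(1-\rho_0)\sqrt n/(\log n)^2\to\infty$.

Consider next a general recursion $W_{t+1}=\Psi(W_t,\mathbf Y_t)$ on a partially ordered state space with a least element, the empty state. Here $\mathbf Y_t$ consists of $k$ fresh inputs, and $\Psi$ is measurable and nondecreasing in both arguments. The workload recursions of multiserver queues and of queues with a finite fluid buffer are of this form. Let $W^{(t)}$ be the state at time 0 of the system started empty at time $-t$.

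COROLLARY 4. *Suppose that, under $P_0$, the sequence $W^{(t)}$ is constant from a random index $\tau_c\ge1$ on, with $\mathbb E_0e^{\kappa\tau_c}\le B$ for some $\kappa>0$. For every measurable upper set $\mathcal U$, the event $\{W^{(t)}\in\mathcal U$ for some $t\ge1\}$ satisfies hypotheses 3 and 4. If its probability is at most $1/2$, it is $\gamma$-rare with*

$$\gamma=\frac{\kappa\log2}{k\log(2B)}.$$

The size of the system may also grow with $n$. Consider $J$ FIFO single-server stations in series, with unlimited waiting rooms. The service times $S$ are i.i.d. over customers and stations and bounded by $M$, and the interarrival times $T\ge0$ are i.i.d.

COROLLARY 5. *If $\mathbb E_0S<\mathbb E_0T$, there are $\kappa,c_0>0$, depending only on $P_0$ and $M$, such that the following holds for all $J$ and all $K\ge c_0J$. The event that the equilibrium end-to-end delay exceeds $K$ satisfies hypotheses 3 and 4 and is $\kappa/(J+1)$-rare.*

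Hence Corollary 1 covers series of $o(\sqrt n/(\log n)^2)$ stations.

**7. Application to a multiplexer measured at one source.** We return to the design of Conti's experiment. The data are $n$ interarrival times of one source, assumed i.i.d. with an arbitrary law on $\{1,2,\dots\}$. The worst value is one slot. The system is a link that transmits one cell per slot and is fed by $N$ independent copies of the source.

Suppose that all the sources emit in slot 0, and let $\mathcal N(t)$ be the number of cells emitted in slots $-t,\dots,0$. The backlog after slot 0 exceeds $K$ on the event

$$A=\{\mathcal N(t)>K+t+1\ \text{ for some }t\ge0\}.$$

Moving the cells of a source further into the past can only reduce $\mathcal N(t)$. Hence an upper bound for $G_0$ also bounds the overflow probability with stationary sources.

COROLLARY 6. *Let $T$ be an interarrival time, and choose $H$ with $\mu=\mathbb E_0\min(T,H)-N>0$. For every $K\ge H$, the event $A$ satisfies hypotheses 3 and 4 and is $(2\mu^2/H^2)$-rare.*

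Such an $H$ exists whenever the link is stable, that is, whenever $N<\mathbb E_0T\le\infty$. Thus the priors of Corollary 1, placed on the measured interarrival law, give asymptotically valid upper bounds for every buffer size $K\ge H$. No geometric assumption on the superposed traffic and no tail condition is needed.

## APPENDIX

PROOF OF LEMMA 1. Let $\mathcal F_t$ be generated by $V_{I_1},\dots,V_{I_t}$, and let $M_t$ be the conditional probability of $A$ given $\mathcal F_t$. It is obtained by fixing the inspected coordinates and integrating out the others, so it is nonincreasing in $V_{I_t}$. Given $A$ and $\mathcal F_{t-1}$, the variable $V_{I_t}$ therefore has a nonincreasing density $h_t$, with $h_t(V_{I_t})=M_t/M_{t-1}$. Let $q_r$ be the right-continuous version of

$$u\mapsto\frac1m\,\mathbb E_0\Big[\sum_{t\le\tau}I_{(r(I_t)=r)}\,h_t(u)\,\Big|\,A\Big].$$

Since $I_t$ and $\{\tau\ge t\}$ are $\mathcal F_{t-1}$-measurable, (3.1) follows by conditioning term by term.

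On $A$ we have $M_\tau=1$, and $M_0=G_0$. Hence

$$\log\frac1{G_0}=\mathbb E_0\Big[\sum_{t\le\tau}\log h_t(V_{I_t})\,\Big|\,A\Big]=\mathbb E_0\Big[\sum_{t\le\tau}\int h_t\log h_t\,\Big|\,A\Big].$$

The conditioning is legitimate because the negative parts have total expectation at most $m/e$. A nonincreasing density $h$ with distribution function $F$ satisfies $h(u)\le F(u)/u$ and $\int h\log F=-1$. Thus

$$\int h\log h\le\int h(u)\Big(\log\frac1u-1\Big)du,$$

which gives (3.2). Finally, (1.1) and Jensen's inequality give $G_0e^{\gamma m}\le1$. $\square$

PROOF OF LEMMA 2. Put $F_r(u)=\int_0^uf_r$ and $\zeta_r(v)=\sup\{x:P_r[x,\infty)\ge v\}$. By (3.3), $F_r(1)\le1$ and $\zeta_r(F_r(u))\ge\xi_r(u)$.

Generate each input of type $r$ as $Y_i=\zeta_r(V_i')$, with independent uniform $V_i'$, so that it has law $P_r$. If $V_i'<F_r(1)$, put $Y_i'=\xi_r(F_r^{-1}(V_i'))$. Otherwise call the input void and put $Y_i'=Y_i$. Then $Y_i'\le Y_i$ for every $i$, and on the nonvoid event $F_r^{-1}(V_i')$ has subprobability density $f_r$.

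Since $A$ is increasing, $G(P)$ is at least the probability that the rule, applied to $Y'$, stops without meeting a void input. The event that the rule inspects a given finite list of labels and then stops depends only on those inputs. Summing over the lists gives

$$G(P)\ge\mathbb E_0\Big[\prod_{t\le\tau}f_{r(I_t)}(V_{I_t});\ A\Big].$$

Divide by $G_0$ and apply Jensen's inequality and (3.1). $\square$

PROOF OF LEMMA 3. We first record that, for every interval $I\subset[0,1]$,

$$\mathbb E(\operatorname{osc}_IZ)^2\le C|I|/n. \tag{A.1}$$

Indeed, if $u_0$ is the left end of $I$, then

$$n(Z(u)-Z(u_0))=\Big[\sum_iE_iI_{(u_0<U_i\le u)}-n(u-u_0)\Big]-(E_+-n)(u-u_0).$$

Symmetrize the bracket and apply Doob's inequality to the signs, taken in the order of the $U_i$. Its supremum over $I$ has second moment at most $32n|I|$. The supremum of the last term has second moment $n|I|^2$.

*Step* 1 (Construction). For $2\le l\le\ell$, consider the two blocks

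$$B_l^-=(2^{-l},2^{1-l}],\qquad B_l^+=(1-2^{1-l},1-2^{-l}],$$

and cut each into

$$k_l=\big\lceil\min\{L\eta^{-2},(n2^{-l})^{1/3}\}\big\rceil$$

equal cells. We have $k_l\ge4$, and the lengths of neighboring cells differ by a factor of at most 2. Since $\ell\le2L$ and $n2^{-\ell}\ge\eta^{-6}$, summation of geometric series gives

$$\sum_l\frac1{k_l}\le C\eta^2,\qquad \sum_l\frac{k_l^2}{n2^{-l}}\le C\eta^2,\qquad \sum_lk_l\le\frac{CL^2}{\eta^2},\qquad \sum_l2^{l/2}k_l\le C\eta\sqrt n. \tag{A.2}$$

Let $t_1<\dots<t_N=1-t_1$ be the endpoints of the cells, let $t_{N+1}=1$, and put

$$\Xi=\sqrt{t_1/n}+\sup\{|Z(u)|:\ u\le2t_1\text{ or }u\ge1-2t_1\}.$$

Because $Z(0)=Z(1)=0$ a.s., (A.1) gives $\mathbb E\,\Xi^2\le Ct_1/n$. Define

$$\phi(u)=\Xi\,(u/t_1)^{2/3}\quad(0\le u\le t_1),\qquad \phi(t_j)=\inf_{[t_{j-1},t_{j+1}]}Z\quad(2\le j\le N).$$

Let $\phi$ be linear on each cell and constant on $[t_N,1]$. For $3\le j\le N$, the values of $\phi$ at both ends of $[t_{j-1},t_j]$ are at most the infimum of $Z$ there. The same is true on $[t_N,1]$. Hence $\phi\le Z$ on $[t_2,1]$, and (i) follows.

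*Step* 2 (Slopes). On a cell $(t_{j-1},t_j]$ with $3\le j\le N-1$, both $Z-\phi$ and the absolute increment of $\phi$ are at most the oscillation of $Z$ on $[t_{j-2},t_{j+1}]$. On the first cell, $Z-\phi$ is at most the oscillation on $[t_1,t_3]$, and the absolute increment is at most $2\Xi$. On the last cell both quantities are at most $2\Xi$. Also $|\phi(1)|\le\Xi$.

By (A.1), an inner cell contributes at most $C/n$ to $\mathbb E\int\phi'^2$, and each of the two extreme cells at most $Ck_\ell/n$. Thus

$$\mathbb E\int_{B_l^\pm}\phi'^2\le\frac{Ck_l}n,\qquad \mathbb E\int_0^{t_1}\phi'^2\le\frac Cn. \tag{A.3}$$

If $\phi'<-1/4$ on some cell of $B_l^\pm$, the first integral is at least $2^{-l}/(16k_l)$. By Markov's inequality and the second sum in (A.2), this happens for some block with probability at most $C\eta^2$. By Chebyshev's inequality, $\Pr(Z(2t_1)>t_1)\le4/s$. This proves (ii).

*Step* 3 (The remainder). Let $\nu=-d\bar q$, a positive measure on $(t_1,1-t_1]$. Then $\Lambda=\int Z\,d\nu$ a.s., and

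$$\int\bar q\,\phi'=\bar q(1-t_1)\phi(1)+\int\phi\,d\nu.$$

Since $\bar q\le4$ on $[1/2,1)$, the inequality in (iii) holds with

$$R=\int(Z-\phi)^+d\nu+4\Xi+2\int\bar q\,\phi'^2.$$

The variance can be written as

$$\sigma^2=\iint(\min(u,v)-uv)\,d\nu(u)\,d\nu(v)\ \ge\ \sum_{l,\pm}2^{-l-1}\nu(B_l^\pm)^2.$$

The last cell has $\nu$-measure at most 4, and $\mathbb E\,\Xi\le C\eta^{-3}/n$. Step 2, (A.1), the Cauchy–Schwarz inequality and the first sum in (A.2) now give

$$\mathbb E\int(Z-\phi)^+d\nu\le C\sum_{l,\pm}\nu(B_l^\pm)\Big(\frac{2^{-l}}{nk_l}\Big)^{1/2}+8\,\mathbb E\,\Xi\le\frac{C\eta\sigma}{\sqrt n}+\frac C{\eta^3n}.$$

By monotonicity, $\bar q(u)\le\int\bar q+\sigma/\sqrt u$. Hence $\bar q\le2+\sigma2^{l/2}$ on $B_l^\pm$, and the bound with $l=\ell$ holds on $(0,t_1]$. By (A.3) and the last two sums in (A.2),

$$\mathbb E\int\bar q\,\phi'^2\le\frac Cn\sum_l(2+\sigma2^{l/2})k_l\le\frac{CL^2}{\eta^2n}+\frac{C\eta\sigma}{\sqrt n}.$$

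This proves (iii). $\square$

PROOF OF THEOREM 1. We may suppose that $\delta$ is smaller than a constant depending on $d$, and then $n$ is large. Put $\eta=(32\delta)^{1/6}$ and choose $t_1=2^{-\ell}$ with $s=nt_1\in[\eta^{-6},2\eta^{-6})$. Then $16s\le1/\delta$, so that

$$16s\le n_*,\qquad 16s\le\gamma\sqrt n/L^2. \tag{A.4}$$

Write $X_{ri}=\xi_r(U_{ri})$, with independent uniform $U_{ri}$. In Steps 1 and 2 we consider one type and omit its index.

*Step* 1 (A function satisfying (3.3)). Split $\Gamma_a$ into two independent gamma variables, the first of which, $\Gamma'$, has shape $\min(a,16s)$. Removing the second from (2.1) can only decrease the probabilities $P[x,\infty)$. Put

$$\omega=\frac n{E_++\Gamma'},\qquad v=\frac{E_++\Gamma'}{E_++\Gamma'+\Gamma_b},\qquad \Theta=\Gamma'+\sum_iE_iI_{(X_i=x^*)}.$$

Since $U_i\le u$ implies $X_i\ge\xi(u)$,

$$P[\xi(u),\infty)\ge v\max\{u+\omega Z(u),\ \omega\Theta/n\}. \tag{A.5}$$

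Let $\Omega$ be the event on which $|\omega-1|\le\eta$, $\Theta\ge8s$ and the conclusions of Lemma 3(ii) hold. By (A.4), the mean of $\Theta$ is at least $16s$, and its variance is at most twice its mean. Also $\mathbb E|\omega^{-1}-1|\le2n^{-1/2}\le2\delta$. Hence $\Pr(\Omega^c)\le C\eta^2$.

On $\Omega$, take $f=v(1+\omega\phi')$, so that $f\ge v/2$. For $u\ge2t_1$, (3.3) follows from (A.5) and $\phi\le Z$. For $u<2t_1$, it follows from (A.5) and

$$\int_0^uf\le v\big(2t_1+\omega\phi(2t_1)\big)\le4vt_1\le v\omega\Theta/n.$$

*Step* 2 (Linearization). Let $\bar q$ equal $q$ on $[t_1,1-t_1]$ and be constant on $(0,t_1]$ and on $[1-t_1,1)$. Since $q(u)\le1/u$, we have $\bar q(1-t_1)\le2$ and $\int\bar q\le2$. Put

$$D=\int_0^{t_1}(q-\bar q)(u)\log\frac1u\,du\ \ge0.$$

We use $\log(1+xy)\ge x\log(1+y)$, valid for $0\le x\le1$ and $y\ge0$. On $\Omega$, for $u<t_1$, Lemma 3(i) gives

$$\log(1+\omega\phi'(u))\ge\frac{\log(1+(t_1/u)^{1/3})}{3\sqrt s}\ge\frac{c\log(1/u)}{L\sqrt s}\ge\frac{\log(1/u)}{\sqrt n}.$$

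The last two inequalities use $\log(1/t_1)\le L$ and, by (A.4), $L\sqrt s\le n^{1/4}$. On $(1-t_1,1)$ the same logarithm vanishes. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain on $\Omega$

$$\int q\log f\ \ge\ \log v+\omega\int\bar q\,(\phi'-2\phi'^2)+\frac D{\sqrt n}\ \ge\ \Lambda+\frac D{\sqrt n}-R', \tag{A.6}$$

where $R'=2R+\eta|\Lambda|+\Gamma_b/E_+$.

*Step* 3 (Sum over the types). Restore the index $r$, and from now on put $\sigma^2=\sum_r\sigma_r^2$ and $D=\sum_rD_r$. We have $\mathbb E\Lambda_r^2=2\sigma_r^2/n$ and $\mathbb E(\Gamma_b/E_+)\le b/(n-1)$. Lemma 3(iii) and the definition of $\delta$ give

$$\mathbb E\sum_rR_r'\le C\eta(\sigma+\gamma)/\sqrt n.$$

The function $\log(1/u)-1$ has mean 0 and variance 1 on $(0,1)$. By the Cauchy–Schwarz inequality, the $r$th term of $\Delta$ is therefore at most $\sigma_r+D_r+2t_1$, where $2t_1$ accounts for the interval $(1-t_1,1)$. By (A.4), $2dt_1\le\gamma/2$. Since $\Delta\ge\gamma$, we conclude that

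$$\gamma\le2D+2\sqrt d\,\sigma. \tag{A.7}$$

Let $\Omega_*$ be the event on which all the $\Omega_r$ occur and $\sum_rR_r'\le\eta^{1/2}(\sigma+\gamma)/\sqrt n$. Then $\Pr(\Omega_*^c)\le C\eta^{1/2}$. On $\Omega_*$, Lemma 2, (A.6) and (A.7) give

$$\frac{\sqrt n}m\log\frac{G(P)}{G_0}\ \ge\ \sqrt n\sum_r\Lambda_r+\frac D2-C\eta^{1/2}\sigma. \tag{A.8}$$

Let $\mathbf U=(U_{ri})$. Then $\pi_n=\Pr(G(P)>G_0\mid\mathbf U)$. By Markov's inequality, $\Pr(\Omega_*^c\mid\mathbf U)\le\eta^{1/4}$ outside an event of probability $C\eta^{1/4}$.

*Step* 4 (Normal approximation). If $\sigma=0$, then all $\Lambda_r$ vanish and $D>0$ by (A.7), so $G(P)>G_0$ on $\Omega_*$. Hence $\Pr(\pi_n<1-\eta^{1/4})\le C\eta^{1/4}$, which implies (4.1).

If $\sigma>0$, put

$$y_{ri}=\frac{\bar q_r(U_{ri})-\int\bar q_r}{\sigma\sqrt n},\qquad T_n=\sum_{r,i}y_{ri}.$$

The $y_{ri}$ are independent and centered, with total variance 1. Each extreme value of $\bar q_r$ is taken on an interval of length $t_1$, so $|y_{ri}|\le s^{-1/2}\le\eta^3$. In particular, $|\sum y_{ri}^2-1|\le\eta$ outside an event of probability $\eta^4$. Now

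$$\frac{\sqrt n}\sigma\sum_r\Lambda_r=T_n+\sum_{r,i}(E_{ri}-1)y_{ri}.$$

Apply the Berry–Esseen theorem to the last sum, conditionally on $\mathbf U$. With $\Phi$ the standard normal distribution function, (A.8) yields

$$\pi_n\ge\Phi(T_n)-C\eta^{1/4}$$

outside an event of probability $C\eta^{1/4}$. A second application of the Berry–Esseen theorem shows that the distribution function of $\Phi(T_n)$ is within $C\eta^3$ of the uniform one. Thus $\Pr(\pi_n\le\alpha)\le\alpha+C\eta^{1/4}$, and (2.2) gives (4.1). $\square$

PROOF OF COROLLARIES 1 AND 2. Corollary 1 follows from (4.1), applied with $\min(\gamma_n,1)$.

For Corollary 2, monotonicity gives $G(P)\ge G(P^H)$, so $\overline G_\alpha$ is at least the credible bound for $G(P^H)$. The posterior of $P^H$ is the Dirichlet posterior obtained from the capped data and the images of the $\beta_r$ under capping. Theorem 1 applies to it, with worst values $H_r$. $\square$

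PROOF OF THEOREM 2. Since $a_r>0$, $\Pi$-almost every $P$ charges all the worst values. Theorem 1 and dominated convergence give

$$\int_{\mathcal B}(e_n-\alpha)^+d\Pi\to0.$$

Now draw $P$ from $\Pi$ and the data from $P$, and let $F_n=\{G_n(P)\ge\overline G_\alpha\}$. By the definition of a quantile, $F_n$ has conditional probability at least $\alpha$ given $\mathbf X_n$. The law $P$ is a.s. a measurable function of the infinite sample, so $\Pi(\mathcal B\mid\mathbf X_n)\to I_{\mathcal B}(P)$ in $L^1$. Consequently,

$$\int_{\mathcal B}e_n\,d\Pi=\mathbb E\big[I_{F_n}\Pi(\mathcal B\mid\mathbf X_n)\big]+o(1)\ge\alpha\Pi(\mathcal B)+o(1).$$

The two displays prove the theorem. $\square$

PROOF OF THEOREM 3. Let $\varepsilon=\max_r\sup_x|P_r[x,\infty)-P_{0r}[x,\infty)|$. By (2.1), $P_r$ is a mixture of $P_r^\circ=\sum_i(E_i/E_+)\delta_{X_{ri}}$ and of another law whose weight has mean at most $\beta/n$. The Kolmogorov distance between $P_r^\circ$ and $P_{0r}$ is at most $(n/E_+)\sup|Z|$. This variable is independent of $E_+$, so its mean equals $\mathbb E\sup|Z|$. By (A.1),

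$$\mathbb E\varepsilon\le C(n^{-1/2}+\beta/n).$$

Put $\varepsilon_n=\mathbb E[\varepsilon\mid\mathbf X_n]/\alpha$. Then $\varepsilon\le\varepsilon_n$ with posterior probability at least $1-\alpha$.

Define $P_r'$ by $P_r'[x,\infty)=\min\{1,P_{0r}[x,\infty)+\varepsilon\}$ for $x\le x_r^*$. It dominates $P_r$ stochastically, and its density with respect to $P_{0r}$ is at most $1+\varepsilon/p$. Monotonicity, a change of measure and Hölder's inequality with (1.1) give, when $\varepsilon\le p\gamma$,

$$G(P)\le G(P')\le\mathbb E_0\big[e^{\varepsilon\tau/p};A\big]\le G_0^{\,1-\varepsilon/(p\gamma)}.$$

When $\varepsilon>p\gamma$, the last expression is at least 1 and still bounds $G(P)$. Taking posterior quantiles proves the theorem. $\square$

PROOF OF THEOREM 4. Write $\gamma=\gamma_n$, take $n$ large, and put $\ell=\lfloor\frac14\log_2n\rfloor$. By hypothesis, we can choose integers $k\to\infty$ such that

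$$k=o(\ell),\qquad \gamma\sqrt n=o(k\ell). \tag{A.9}$$

*Step* 1 (The law). Take points $x_0>x_1>\dots>x_{k\ell}$ in $\mathcal X_1$, with $x_0$ the worst value. For $1\le l\le\ell$ and $(l-1)k<j\le lk$, let $P_0$ give $x_j$ the mass $p_j=2^{-l-1}/k$. The remaining mass $p_0\in[0.5,0.6]$ goes to $x_0$.

Put $\theta_0=0$ and $\theta_j=\frac14(np_j)^{-1/2}$ for $j\ge1$. Define numbers $q_j$ by

$$q_{j-1}-q_j=\theta_{j-1}+\theta_j,\qquad \sum_jp_jq_j=1.$$

In the $l$th group, $0\le q_0-q_j\le Ck^{3/2}2^{l/2}/\sqrt n$. It follows that $\max_j|q_j-1|\to0$ and

$$0\le q_0-1\le\frac{Ck^{3/2}}{\sqrt n},\qquad \sum_jp_j(q_j-1)^2\le\frac{C\ell k^3}n. \tag{A.10}$$

Let $Q$ be the law with masses $p_jq_j$, and let $I=\sum_jp_jq_j\log q_j$.

*Step* 2 (The event). Let $A'$ be the event that the empirical law of $Y_1,\dots,Y_m$ dominates $Q$ stochastically. It occurs if each $x_j$, $j\ge1$, appears exactly $\lfloor mp_jq_j\rfloor$ times and all the other inputs equal $x_0$. By Stirling's formula, we can fix $m\ge1/\gamma$ so large that

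$$m^{-1}\log P_0(A')\ge-I-1/n,$$

where $P(\cdot)$ also denotes the product measure. Let $A''$ be the event that the next $m'=\lceil4\gamma m\rceil$ inputs all equal $x_0$, and let $A_n=A'\cap A''$. This event is increasing. It is $\gamma$-rare, because $m'\le5\gamma m\le m$ and

$$G_0\le e^{-m'/2}\le e^{-\gamma(m+m')}.$$

*Step* 3 (The posterior). Write a posterior draw as $P=(1-w)P^\circ+w\widetilde P$, where $P^\circ=\sum_i(E_i/E_+)\delta_{X_i}$ has masses $p_j^\circ$, and $w=O_P(n^{-1/2})$. Let $\epsilon_j$ be the sign of $p_j^\circ-p_j$. By the definition of the $q_j$, the values

$$g(x_j)=q_j-\theta_j\epsilon_j$$

extend to a positive nondecreasing function $g$ on $\mathcal X_1$ with maximum $q_0$. On $A'$ we have $\sum_{i\le m}\log g(Y_i)\ge m\int\log g\,dQ$. Markov's inequality and $\log x\le x-1$ give

$$m^{-1}\log P(A')\le\int g\,dP-1-\int\log g\,dQ.$$

By (A.10), $\sum_jq_j(p_j^\circ-p_j)=O_P(\sqrt{\ell k^3}/n)$. Also $\mathbb E\sum_j\theta_jp_j^\circ\le C\sqrt{k/n}$, so that $q_0-\int g\,dP^\circ=O_P(k^{3/2}/\sqrt n)$. Since $\int g\,dP\le\int g\,dP^\circ+w(q_0-\int g\,dP^\circ)$, we get

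$$\int g\,dP-1\le-\sum_j\theta_j\epsilon_jp_j^\circ+O_P\big(\sqrt{\ell k^3}/n\big).$$

From $\log(1+x)\ge x-x^2$ we get

$$\int\log g\,dQ\ge I-\sum_j\theta_j\epsilon_jp_j-2\sum_jp_j\theta_j^2.$$

With $z_j=(n/p_j)^{1/2}(p_j^\circ-p_j)$, these bounds combine into

$$\frac1m\log\frac{P(A')}{P_0(A')}\le-\frac1{4n}\sum_{j=1}^{k\ell}\Big(|z_j|-\frac12\Big)+O_P\Big(\frac{\sqrt{\ell k^3}}n\Big). \tag{A.11}$$

Now

$$z_j=\frac n{E_+}(np_j)^{-1/2}\sum_iE_i\big(I_{(X_i=x_j)}-p_j\big),$$

with $\min_jnp_j\to\infty$ and $\max_{j\ge1}p_j\to0$. By Lyapunov's theorem, along any sequence of pairs of distinct indices $j,j'\ge1$, the vector $(z_j,z_{j'})$ converges to two independent $N(0,2)$ variables. By Chebyshev's inequality, the average of the $\min(|z_j|,1)$ therefore converges in probability to

$$\mathbb E\min(|N(0,2)|,1)\ge1-\frac1{2\sqrt\pi}>0.7.$$

Hence the first term on the right of (A.11) is at most $-k\ell/(20n)$ with probability tending to 1. By (A.9), the second term is $o_P(k\ell/n)$, and so is

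$$\frac1m\log\frac{P(A'')}{P_0(A'')}=\frac{m'}m\log\frac{P\{x_0\}}{p_0}=O_P\Big(\frac\gamma{\sqrt n}\Big).$$

Thus $\Pi(G(P)<G_0\mid\mathbf X_n)\to1$ in probability, which proves the theorem. $\square$

PROOF OF COROLLARIES 3 AND 6. Both rest on one observation. Let $d=1$, and suppose that $g(Y_1)$ has mean $-\mu<0$ and takes values in an interval of length $B$. By Hoeffding's lemma,

$$\exp\Big\{\frac{4\mu}{B^2}\sum_{j\le t}g(Y_{I_j})+\frac{2\mu^2}{B^2}t\Big\}$$

is a supermartingale. If $\sum_{j\le\tau}g(Y_{I_j})\ge0$ on $A$, optional stopping shows that $A$ is $(2\mu^2/B^2)$-rare.

For Corollary 3, let $\tau$ be the first passage time above $K$ and take $g(y)=y-1$. The observation gives $m<\infty$. Let $Q(u)=\int_0^uq$. By (3.1), $\int q\,\xi\ge1$, and integration by parts gives

$$1-\rho_0\le\int(q-1)\xi\le M\max_u(Q(u)-u).$$

The function $Q(u)-u$ is concave and vanishes at 0 and 1. Therefore

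$$\Delta=\int\frac{Q(u)-u}u\,du\ge\frac12\max_u(Q(u)-u)\ge\frac{1-\rho_0}{2M},$$

and Theorem 1 applies.

For Corollary 6, shortening an interarrival time can only increase $\mathcal N(t)$. Go backward slot by slot and, for each cell met, inspect the interarrival time that precedes it. Stop after the first slot $-t$ with $\mathcal N(t)>K+t+1$; then $\tau=\mathcal N(t)$. For each source, the inspected times other than the last one add up to at most $t$. Since $K\ge H$,

$$\sum_{j\le\tau}\min(T_{I_j},H)\le N(t+H)\le N\tau.$$

The observation applies with $g=N-\min(T,H)$ and $B=H$. $\square$

PROOF OF COROLLARY 4. Each $W^{(t)}$ is a nondecreasing function of the $kt$ most recent inputs. Inspect the inputs backward in time and stop when $W^{(t)}\in\mathcal U$, so that $\tau\le k\tau_c$ on $A$. With $\lambda=\log2/\log(2B)$, Hölder's inequality gives

$$\mathbb E_0\big[e^{\lambda\kappa\tau_c};A\big]\le B^\lambda2^{\lambda-1}=1.\qquad\square$$

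PROOF OF COROLLARY 5. By the usual path formula [see Glynn and Whitt (1991)], the delay is the supremum over $t\ge0$ of

$$D_t=\max_{\text{paths}}\sum S-\sum_{i=1}^tT_i.$$

The maximum is over $\binom{t+J-1}t$ lattice paths, each containing $t+J$ distinct service times of the last $t+1$ customers. Each $D_t$ is increasing in the service times and decreasing in the interarrival times.

Choose $\theta,\kappa>0$ with $\mathbb E_0e^{\theta(S-T)}=e^{-2\kappa}$. By Markov's inequality, $D_t>K$ has probability at most

$$\binom{t+J-1}te^{\theta(JM-K)-2\kappa t}.$$

Inspect the customers backward and stop at the first $t$ with $D_t>K$, so that $\tau\le(J+1)(t+1)$. Summing over $t$,

$$\mathbb E_0\big[e^{\kappa\tau/(J+1)};A\big]\le e^{\kappa+\theta(JM-K)}(1-e^{-\kappa})^{-J}.$$

This is at most 1 when $K\ge c_0J$, with $c_0=M+(\kappa-\log(1-e^{-\kappa}))/\theta$. $\square$
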